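# UNIFORMLY POWERFUL SMOOTH TESTS AND THE CHRISTOFFEL FUNCTION

Claude

*Autonomous unpublished manuscript*

A given probability measure $P_0$ is tested from $n$ independent observations. Let $V_n$ be a finite-dimensional linear space of $P_0$-square-integrable functions. The alternatives are all distributions for which Neyman's noncentrality parameter for $V_n$, modified by capping the functions from above, is at least $h$. It is shown that tests with uniformly exponentially small errors exist for every $h>0$ if and only if the reciprocal Christoffel function of $V_n$ is $O(n)$ in $P_0$-probability. Dimension $O(n)$ always suffices. For step functions the criterion reduces to Barron's condition on effective cardinality. For polynomials the largest admissible degree is of order $n$ under a uniform null hypothesis and of order $n^2$ under a normal one. Finite sample upper and lower bounds on the minimax error are also obtained.

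## 1. Introduction

We observe a random sample $X_1,\dots,X_n$ from a distribution $P$ on a measurable space $\mathbf X$ and test $P=P_0$ against a set of alternatives which may change with $n$. Following Barron (1989), call a sequence of tests *uniformly exponentially consistent* (UEC) if, for some $r>0$, all its error probabilities are eventually below $e^{-nr}$.

Barron considered alternatives at a fixed variation distance from $P_0$ on a partition $\pi_n$. He proved that UEC tests exist at every positive distance exactly when the effective number of cells is $O(n)$. With that many cells the probabilities cannot be estimated, and his test relies instead on the empty cells.

A partition is one way to choose a linear space of functions whose means are checked. The smooth tests of Neyman (1937) use polynomials, and any other space can be used in the same manner. There are then no cells to be empty. Does exponential consistency beyond the range of estimation survive, and what takes the place of effective cardinality? We answer both questions for all finite-dimensional spaces $V$ of square-integrable functions.

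Write $Pf=\int f\,dP$, and let $\varphi_1,\dots,\varphi_m$ be a basis of $V$ which is orthonormal under $P_0$. Neyman's noncentrality parameter is proportional to
$$\tfrac14\sum_j(P\varphi_j-P_0\varphi_j)^2=\sup_{f\in V}\{Pf-P_0f-P_0f^2\}.$$
It can be made of order one by moving mass $O(m^{-1/2})$ to a single point, so it admits no UEC test when $m\to\infty$. We therefore limit the contribution of any one point and define
$$\Delta_V(P)=\sup_{f\in V}\{P(f\wedge1)-P_0f-P_0f^2\}.\tag{1.1}$$
The alternatives are *all* $P$ with $\Delta_V(P)\ge h$. They need have no density and no moments. For step functions, $\Delta_V$ is within constant factors of the squared Hellinger distance on the partition.

The answer depends on the reciprocal Christoffel function
$$K_V(x)=\sup\{f(x)^2: f\in V,\ P_0f^2\le1\}.\tag{1.2}$$
*UEC tests against $\{\Delta_{V_n}\ge h\}$ exist for every $h>0$ if and only if $K_{V_n}/n$ is bounded in $P_0$-probability* (Theorem 3). For a partition, $1/K_V(x)$ is the null probability of the cell containing $x$, and Barron's criterion is recovered.

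The proofs give finite sample bounds. In particular, for every $P_0$ and every $V$ of dimension $m$, both errors can be made at most
$$C\exp\{-c\min(nh,\ n^2h^2/m)\},\tag{1.3}$$
with absolute constants $c,C>0$. We do not seek good constants or a computationally efficient test.

For cell counts much is already known. Huang and Meyn (2013) and Diakonikolas, Gouleakis, Peebles and Price (2018) found the worst-case exponent in (1.3) for variation distance of order $\sqrt h$. Zhang (2026) determines the sample size, up to constants, for each discrete null, variation distance and confidence level. Hellinger alternatives are treated at fixed confidence by Daskalakis, Kamath and Wright (2018). These results use the multinomial structure, which a general space lacks.

Other work goes beyond cells. Quadratic tests in orthogonal systems are studied by Ingster and Suslina (2003) and Ermakov (2020). Chen and Qin (2010) and Blanchard and Fermanian (2021) test high-dimensional means, with guarantees that involve the covariance of the actual distribution. Our bounds do not depend on that covariance. Bun, Desai and Ferreira Pinto (2026) consider testing against general classes of bounded functions. In least squares approximation, the supremum of (1.2) is known to control the sample size needed for stability [Cohen, Davenport and Leviatan (2013)]. We know of no earlier criterion for exponential consistency for general linear spaces.

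Our test counts how many observations must be deleted to make two quadratic statistics small, and averages an exponential of this count over all subsamples. Section 3 gives an inequality for such averages, which turns power $1/2$ into an exponentially small type II error. The test is analyzed in Section 4 and the converse is proved in Section 5. Section 6 gives examples. Section 7 shows that Vapnik–Chervonenkis dimension cannot replace linear dimension.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants which may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

The members of $V$ are measurable real functions, defined everywhere. If some of them vanish $P_0$-almost everywhere, we take $\varphi=(\varphi_1,\dots,\varphi_m)$ to be an orthonormal basis modulo these. Then $K=K_V$ is infinite on the null set where some such function is nonzero, and $K(x)=\|\varphi(x)\|^2$ elsewhere. Put $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$. Bessel's inequality reads $\|P_0(g\varphi)\|^2\le P_0g^2$.

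For $L>0$ let $G=\{K\le L\}$ and $B=P_0(\varphi\varphi^{T}1_G)$, and define
$$\Gamma(L)=P_0(G^c)+\frac{\|B\|_F^2}{L}=P_0\{K>L\}+\frac1L\int_G\int_GK(x,y)^2\,P_0(dx)P_0(dy).$$
Since $0\preceq B\preceq I$, we have $\|B\|_F^2\le\operatorname{tr}B=P_0(K1_G)$. Hence
$$P_0\{K>L\}\le\Gamma(L)\le P_0\{1\wedge (K/L)\}\le 1\wedge(m/L).\tag{2.1}$$

Let $R_n(h)$ be the minimax error. It is the infimum, over possibly randomized tests, of the larger of the type I error and the supremum of the type II errors over $\{\Delta_V\ge h\}$.

We will use the standard variance bound for $U$-statistics. If $Z_1,\dots,Z_n$ are i.i.d., $k$ is symmetric and $k_1(z)=Ek(z,Z_2)$, then
$$\operatorname{Var}\sum_{i\ne j}k(Z_i,Z_j)\le2n^2Ek(Z_1,Z_2)^2+4n^3Ek_1(Z_1)^2.\tag{2.2}$$

## 3. An inequality for random subsamples

Let $y=(y_1,\dots,y_n)$ be a list of vectors in the unit ball of a Euclidean space. Omitting an observation is represented by setting it to zero. Let $\epsilon_1,\dots,\epsilon_n$ be independent fair $\{0,1\}$ variables, independent of the data, and write
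$$\epsilon y=(\epsilon_1y_1,\dots,\epsilon_ny_n),\qquad \bar F(y)=E\,F(\epsilon y).$$

**LEMMA 1.** *Let $F\ge1$ be bounded and measurable, and let $0<\lambda\le1$. Suppose that setting any one entry to zero multiplies $F$ by a factor of at least $\lambda$. If $Y$ has independent entries, then*
$$E\,\bar F(Y)^{-\lambda}\le\exp\{-\lambda E\ln F(\epsilon Y)\}.$$

**PROOF.** First let $n=1$ and $a=F(0)$. The second derivative of $g(t)=\{(e^t+a)/2\}^{-\lambda}$ has the sign of $\lambda e^t-a$. So $g$ is concave on $t\le\ln(a/\lambda)$, an interval which contains $\ln F(Y)$. With $t_0=E\ln F(Y)$, Jensen's inequality and the arithmetic–geometric mean inequality give
$$E\bar F(Y)^{-\lambda}\le g(t_0)\le(e^{t_0}a)^{-\lambda/2},$$
as required.

For general $n$, put $Z=(\epsilon_2Y_2,\dots,\epsilon_nY_n)$ and $F_1(y)=\exp E\ln F(y,Z)$. For fixed $y$, the function $\{F(y,\cdot)+F(0,\cdot)\}/2$ satisfies the hypothesis in $n-1$ variables. Induction, followed by the convexity of $(t,t')\mapsto\ln(e^t+e^{t'})$, yields
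$$E\{\bar F(Y)^{-\lambda}\mid Y_1=y\}\le\exp\Big\{-\lambda E\ln\frac{F(y,Z)+F(0,Z)}2\Big\}\le\Big\{\frac{F_1(y)+F_1(0)}2\Big\}^{-\lambda}.$$
Since $F_1(0)\ge\lambda F_1(y)$, the case $n=1$ applied to $F_1$ finishes the proof. □

**REMARK 1.** The lemma and its tensorization are modeled on reverse hypercontractivity [Mossel, Oleszkiewicz and Sen (2013)], which Liu, van Handel and Verdú (2019) applied to testing. There an observation is replaced by a fresh draw from its own distribution. Our test cannot do this, since the alternative is unknown. The condition on $F$ allows omission to serve instead.

## 4. Uniformly powerful tests—general linear spaces

We first solve a normalized problem governed by one parameter $T>0$. The observations $Y_1,\dots,Y_n$ are i.i.d. in the unit ball. The null distribution satisfies
$$EY_1=0,\qquad \Sigma:=nEY_1Y_1^T\preceq I,\qquad\|\Sigma\|_F^2\le T.\tag{4.1}$$
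An alternative is any distribution such that, for some vector $u$,
$$nE(\langle u,Y_1\rangle\wedge4)\ge(T+\|u\|^2)/2.\tag{4.2}$$

The constants are chosen in the following order. Put $\kappa=648$ and $A=12+22\kappa e^{2\kappa}$. Take $\theta>0$ so small that
$$\kappa\theta\le1,\quad168\,\theta\le\tfrac1{16},\quad64(\kappa+1)e^\kappa\sqrt{11\theta}\le1,\quad150\sqrt{80A\theta}<\tfrac1{32}.\tag{4.3}$$
Set $s=\theta T$. Let $T_0$ be an absolute constant such that $T\ge T_0$ implies $s\ge5$ and $64\sqrt{80A/T}\le1/10$.

For $J\subset\{1,\dots,n\}$ define
$$U_J(y)=\sum_{i\ne j\in J}\langle y_i,y_j\rangle,\qquad W_J(y)=\sum_{i\ne j\in J}\langle y_i,y_j\rangle^2,$$
where the sums run over ordered pairs. The subscript is dropped when $J$ is the full set. The *deletion number* is
$$D(y)=\min\{|J^c|: U_J(y)\le T/32,\ W_J(y)\le AT\}.$$
Here $U$ detects a shift in the mean, and $W$ detects second moments large enough to conceal a shift.

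These ingredients have precedents. Deleting a few variables to obtain an upper tail bound is the method of Janson and Ruciński (2004). Subsets and row sums of the Gram matrix are used in robust Gaussian mean testing by Canonne et al. (2023). O'Donnell and Zhao (2018) screen out high-variance alternatives before applying a quadratic test. Reweighting to control second moments is standard in robust estimation [Diakonikolas and Kane (2023)].

**LEMMA 2.** *Under (4.1), $\Pr\{D(Y)>s\}\le5e^{-\kappa s}$.*

**PROOF.** We select observations in order. Let $J_k$ be the indices kept among the first $k$, and let $S_k=\sum_{i\in J_k}Y_i$. Put $\rho^2=11e^{2\kappa}/\theta$ and
$$z_k=\langle S_{k-1},Y_k\rangle,\qquad z_k'=\langle\Sigma S_{k-1},Y_k\rangle,\qquad w_k=\sum_{i\in J_{k-1}}\langle Y_i,Y_k\rangle^2.$$
Keep index $k$ if $\max(z_k^2,z_k'^2,w_k)\le\rho^2$.

Let $g_k=\sum_{i\le k}\langle Y_i,\Sigma Y_i\rangle$. Call step $k$ *regular* if $\langle S_j,\Sigma S_j\rangle\le4T$ and $g_j\le3T$ for all $j<k$. Regularity is determined by the past. Let $\chi_k$ indicate that step $k$ is regular and that $k$ is kept.

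Condition on the past at a regular step. Then $z_k$ and $z_k'$ have mean zero. Since $\Sigma^3\preceq\Sigma$,
$$Ez_k^2\le4T/n,\qquad Ez_k'^2\le4T/n,\qquad Ew_k\le3T/n.$$
So the probability of deletion is at most $11T/(n\rho^2)$. The Cauchy–Schwarz inequality gives $E\chi_kz_k=-E(1-\chi_k)z_k\le7T/(n\rho)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$Ee^{\chi_kz_k/\rho}\le e^{11T/(n\rho^2)},\qquad Ee^{\chi_kw_k/\rho^2}\le e^{6T/(n\rho^2)}.$$
The first bound also holds for $z_k'$. At irregular steps these bounds are trivial.

Now $11T/\rho^2=se^{-2\kappa}$, and $T/(64\rho)\ge(\kappa+1)s$ by (4.3). Multiplying the conditional bounds and applying Markov's inequality shows that each of the events
$$\sum\chi_kz_k>T/64,\qquad\sum\chi_kz_k'>T/64,\qquad\sum\chi_kw_k>AT/2$$
has probability at most $e^{-\kappa s}$. The number $N$ of deletions at regular steps satisfies $Ee^{2\kappa N}\le\exp(11e^{2\kappa}T/\rho^2)=e^s$, so $\Pr\{N>s\}\le e^{-\kappa s}$. Also, $g_n$ is a sum of independent $[0,1]$ variables with total mean $\|\Sigma\|_F^2\le T$. Thus $\Pr\{g_n>3T\}\le e^{(e-1)T-3T}\le e^{-\kappa s}$.

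Suppose that none of these five events occurs. If $k$ is the last regular step, then
$$\langle S_k,\Sigma S_k\rangle\le g_k+2\sum_{j\le n}\chi_jz_j'\le4T.$$
Hence $k=n$, since otherwise step $k+1$ would be regular. The set $J=J_n$ therefore has $|J^c|\le s$, $U_J=2\sum\chi_kz_k\le T/32$ and $W_J=2\sum\chi_kw_k\le AT$. □

Under the alternative we need only second moment calculations.

**LEMMA 3.** *Assume (4.2) and $T\ge T_0$. There is a measurable function $w^*$ with values in $[0,1]$ and $nE\{1-w^*(Y_1)\}\le80s$ which has the following property. Form $Y'$ by independently keeping each $Y_i$ with probability $w^*(Y_i)$ and otherwise setting it to zero. Then*
$$\Pr\{D(\epsilon Y')>2s\}\ge1/2.$$

**PROOF.** Note that (4.2) forces $n\ge T/8\ge2$. Let $Z=\epsilon Y$, let $\nu$ be $n$ times the law of $Z_1$, and put $t=AT/s\ge16$. Choose a measurable $w$ with values in $[0,1]$ to minimize
$$\frac12\Big\|\int w(z)zz^T\,\nu(dz)\Big\|_F^2+t\int(1-w)\,d\nu.$$
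A minimizer exists by weak-star compactness. Write
$$M=\int w(z)zz^T\,\nu(dz),\qquad\beta=\|M\|_F^2,\qquad b=\int(1-w)\,d\nu,\qquad d(z)=z^TMz.$$
The first order condition says that, $\nu$-almost everywhere,
$$d\le t\ \text{ where }w>0,\qquad d\ge t\ \text{ where }w<1.\tag{4.4}$$
Form $Z'$ by keeping each $Z_i$ with probability $w(Z_i)$ and otherwise setting it to zero. Then $nEZ_1'Z_1'^T=M$, $d(Z_1')\le t$ and $nEd(Z_1')=\beta$. In each of the three cases below, $J$ ranges over all sets with $|J^c|\le2s$.

*Case 1: $\beta\ge80st$.* Take $w^*=1$. We have $EW(Z')=(1-1/n)\beta\ge\beta/2$. By (2.2), the variance of $W(Z')$ is at most $2\beta+4t\beta\le6t\beta$. Therefore
$$\Pr\{W(Z')<\beta/4\}\le96t/\beta\le1/4.$$

Given $Z_i'$, the row sum $r_i=\sum_{j\ne i}\langle Z_i',Z_j'\rangle^2$ has mean $\bar r_i\le t$ and variance at most $d(Z_i')$. So $\Xi=\sum_i(r_i-\bar r_i)^2$ is at most $4\beta$ with probability at least $3/4$. Also $r_i\le2t+(r_i-\bar r_i)^2/(4t)$. Hence, with probability at least $1/2$, every $J$ satisfies
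$$W_J(Z)\ge W(Z')-2\sum_{i\notin J}r_i\ge\frac\beta4-8st-\frac{2\beta}t\ge\frac\beta8-8st>st=AT.$$

*Case 2: $\beta<80st$ and $b\ge40s$.* Again take $w^*=1$. The number of observations discarded in forming $Z'$ is binomial with mean $b$. It is at least $b/2$ with probability at least $1/2$. In that event every $J$ contains a set $I$ of $k\ge18s$ discarded indices.

By (4.4), the matrix $\sum_IZ_iZ_i^T$ has inner product at least $kt$ with $M$. Consequently
$$W_J(Z)\ge\Big\|\sum_IZ_iZ_i^T\Big\|_F^2-k\ge\frac{k^2t^2}\beta-k\ge18s\Big(\frac{18t}{80}-1\Big)>AT.$$

*Case 3: $\beta<80st$ and $b<40s$.* Take $w^*=w$. Then $nE\{1-w(Y_1)\}\le2b\le80s$, and $\epsilon Y'$ has the law of $Z'$.

Put $\omega=\sqrt{80AT}$, so that $\|M\|_F\le\omega$, and put $\tau=\omega/\sqrt s$. Let $\Pi$ be the orthogonal projection on the span of $u$ and the eigenvectors of $M$ with eigenvalues exceeding $\tau$. Then
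$$\operatorname{tr}(\Pi M)\le\omega^2/\tau+\tau\le2\omega\sqrt s.$$
With $x_i=(I-\Pi)Z_i'$ we have $U_J(Z')=U_J(\Pi Z')+U_J(x)$. We bound the two terms separately.

For the first term, set $\zeta_i=\langle u,Z_i'\rangle\wedge4$ and
$$a=(T+\|u\|^2)/4\ge\max\{T/4,\ \sqrt T\|u\|/2\}.$$
The sum $\sum\zeta_i$ has mean at least $a-4b\ge a-160s$ and variance at most $\omega\|u\|^2$. It falls more than $a/4$ below its mean with probability at most $64\omega/T\le1/10$. Otherwise, as $168s\le a/4$,
$$\sum_{i\in J}\langle u,Z_i'\rangle\ge\sum_i\zeta_i-8s\ge a/2\ge\sqrt T\|u\|/4.$$
By Markov's inequality, $\sum_i\|\Pi Z_i'\|^2\le20\omega\sqrt s$ except with probability $1/10$. So, except with probability $1/5$, every $J$ satisfies
$$U_J(\Pi Z')=\Big\|\sum_J\Pi Z_i'\Big\|^2-\sum_J\|\Pi Z_i'\|^2\ge\frac T{16}-20\omega\sqrt s.\tag{4.5}$$

For the second term, the matrix $nEx_1x_1^T$ has Frobenius norm at most $\omega$ and operator norm at most $\tau$. Put
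$$\mu=nEx_1,\qquad v^2=\omega^2+\tau\|\mu\|^2,\qquad r_i=\sum_{j\ne i}\langle x_i,x_j\rangle.$$
Then $EU(x)\ge\|\mu\|^2/2$ and $E\sum r_i^2\le v^2$, while (2.2) gives $\operatorname{Var}U(x)\le4v^2$. Except with probability $2/9$, we thus have $U(x)\ge\|\mu\|^2/2-6v$ and $\sum r_i^2\le9v^2$. Since $U_{J^c}(x)\ge-|J^c|$, every $J$ then satisfies
$$\begin{aligned}U_J(x)&=U(x)-2\sum_{i\notin J}r_i+U_{J^c}(x)\\&\ge\tfrac12\|\mu\|^2-15\sqrt s\,(\omega+\sqrt\tau\|\mu\|)-2s\ \ge\ -130\,\omega\sqrt s.\end{aligned}\tag{4.6}$$
The last step minimizes over $\|\mu\|$ and uses $s\le s\tau=\omega\sqrt s$.

Add (4.5) and (4.6) and use (4.3). With probability greater than $1/2$, every $J$ has
$$U_J(Z')\ge T/16-150T\sqrt{80A\theta}>T/32.\qquad\square$$

**LEMMA 4.** *Let $T\ge T_0$ and $F(y)=\exp[\kappa\min\{(D(y)-s)^+,s\}]$. The test with critical set $\{\bar F(Y)\ge e^{\kappa s/8}\}$ has error at most $Ce^{-cT}$ under every null distribution satisfying (4.1) and every alternative satisfying (4.2).*

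**PROOF.** If $Y$ satisfies (4.1), so does $\epsilon Y$. By Lemma 2,
$$E\bar F(Y)\le1+e^{\kappa s}\Pr\{D(\epsilon Y)>s\}\le6.$$
The type I error is therefore at most $6e^{-\kappa s/8}$.

Setting one entry to zero lowers $D$ by at most one, so Lemma 1 applies with $\lambda=e^{-\kappa}$. Under (4.2), take $Y'$ from Lemma 3. Then $E\ln F(\epsilon Y')\ge\kappa s/2$, and hence
$$\Pr\{\bar F(Y')<e^{\kappa s/4}\}\le e^{-\lambda\kappa s/4}.$$

Let $N$ be the number of observations discarded in forming $Y'$. Restricting the average over $\epsilon$ to vectors which vanish at those indices gives $\bar F(Y)\ge2^{-N}\bar F(Y')$. Since $N$ is binomial with mean at most $80s$,
$$\Pr\{2^N>e^{\kappa s/8}\}\le e^{80s-\kappa s/8}=e^{-s}.$$
The type II error is at most $e^{-\lambda\kappa s/4}+e^{-s}$. □

We return to the original problem.

**THEOREM 1.** *Let $V$ be a finite-dimensional space of $P_0$-square-integrable functions and let $h>0$. If $L\ge n$ and $\Gamma(L)\le h/8$, then*
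$$R_n(h)\le C\exp(-cn^2h/L).$$

**PROOF.** Put $\gamma=h/8$ and $T=n^2h/(4L)$. We may assume $T\ge\max(T_0,2)$, since otherwise the bound is trivial for large $C$. Then $Lh\ge4T\ge8$, so $\gamma L\ge1$. Define
$$\psi=(\varphi1_G,\ \gamma^{-1/2}1_{G^c}),\qquad Y_i=\frac{\psi(X_i)-P_0\psi}{2\sqrt L}.$$
Everywhere $\|\psi\|^2\le L$, so $\|Y_i\|\le1$. The null covariance of $\psi$ is dominated by the block diagonal matrix with blocks $B$ and $P_0(G^c)/\gamma$. That matrix is at most $I$, and its squared Frobenius norm is at most $\gamma L+1\le2\gamma L$. This gives (4.1).

Now let $\Delta_V(P)\ge h$. Choose $f\in V$ for which the expression in (1.1) is at least $3h/4$. On $G$ we have $f=\langle v,\varphi\rangle$ with $\|v\|^2=P_0f^2$. Put
$$u_0=(v,\sqrt\gamma),\qquad f_1=\langle u_0,\psi\rangle=f1_G+1_{G^c}.$$
Then $f_1\wedge1\ge f\wedge1$, and
$$P_0f_1-P_0f\le\gamma+\sqrt\gamma\|v\|\le(3\gamma+\|v\|^2)/2.$$
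Thus $z=(f_1\wedge1)-P_0f_1$ satisfies $Pz\ge(h+\|u_0\|^2)/2$.

On the other hand, $z\le1+\|u_0\|$. These two facts force $\|u_0\|<3$, so $z\le\langle u_0,\psi-P_0\psi\rangle\wedge4$. Take $u=nu_0/(2\sqrt L)$. Since $n/(4L)\le1$,
$$nE(\langle u,Y_1\rangle\wedge4)\ge\frac{n^2}{4L}Pz\ge\frac{T+\|u\|^2}2.$$
This is (4.2), and Lemma 4 applies. □

## 5. Converse: Lower bounds on the error

The next result reverses Theorem 1, at the cost of a constant factor in $h$.

**THEOREM 2.** *Let $V$ be as in Theorem 1. If $L\ge\max(n,1/h)$ and $\Gamma(L)\ge3000h$, then*
$$R_n(h)\ge c\exp(-Cn^2h/L).$$

**PROOF.** Consider a test whose largest error is $\alpha$. We may assume $\alpha\le1/2$. Either $P_0\{K>L\}\ge1000h$ or $\|B\|_F^2\ge2000hL$.

In the first case we replace part of $P_0$ by an empirical measure, as in Gollakota, Klivans and Kothari (2023). In the second we use a bounded random perturbation and the second moment method [see Ingster and Suslina (2003)].

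*Case 1: $P_0\{K>L\}\ge\eta:=1000h$.* By (2.1), $\eta\le1/3$. Let $Q$ be $P_0$ conditioned on $\{L<K<\infty\}$, so that $\eta Q\le P_0$. Put $N=\lfloor2hL\rfloor\ge hL$. Draw $\xi_1,\dots,\xi_N$ independently from $Q$ and set
$$P_\xi=P_0-\eta Q+\frac\eta N\sum_j\delta_{\xi_j},\qquad v=\sum_j\frac{\varphi(\xi_j)}{K(\xi_j)},\qquad f=\langle v,\varphi\rangle.$$

For every unit vector $e$ we have $Q\langle e,\varphi\rangle^2\le1/\eta$. Hence $\|Q(\varphi/K)\|\le1/(L\sqrt\eta)$ and
$$E\|v\|^2\le\frac NL+\frac{N^2}{L^2\eta}\le3h.$$
The same bound holds when one term of $v$ is omitted. The $j$th term contributes exactly $1$ to $f(\xi_j)$, and the other terms are independent of $\xi_j$. So $E|f(\xi_j)-1|\le\sqrt{3h/\eta}$.

Using $f\wedge1\ge f-f^2/4$ and $\eta Q|f|\le\sqrt\eta\|v\|$, we get
$$\Delta_V(P_\xi)\ge\eta-\Big\{\frac54\|v\|^2+\sqrt\eta\|v\|+\frac\eta N\sum_j|f(\xi_j)-1|\Big\}.$$
The expression in braces has mean at most $15h/4+2\sqrt{3h\eta}\le114h$. Call $\xi$ *good* if it is at most $999h$. This event has probability at least $7/8$ and implies $\Delta_V(P_\xi)\ge h$.

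If $L<16000n$, fix one good $\xi$. Both $P_\xi$ and $P_0$ are at least $P_0-\eta Q$. Thus $2\alpha\ge(1-\eta)^n\ge e^{-2n\eta}$, which suffices.

Suppose then that $L\ge16000n$. A sample from $P_\xi$ can be generated as follows. Mark each position with probability $\eta$. Fill the unmarked positions from $(P_0-\eta Q)/(1-\eta)$. Fill each marked position with $\xi_j$, where $j$ is drawn uniformly with replacement. When the number $k$ of marks is at most $8n\eta\le N/2$, the indices are distinct with probability at least
$$e^{-k^2/N}\ge p:=\exp(-64n^2\eta^2/N).$$

Let $\Pr^*$ refer to the same experiment with indices drawn without replacement, and with fresh draws from $Q$ if they run out. Under $\Pr^*$, with $\xi$ random, the sample has law $P_0^n$. Therefore
$$\alpha\ge\Pr\{\text{good, accept}\}\ge p\,{\Pr}^*\{\text{good, accept},\ k\le8n\eta\}\ge p\big(1-\alpha-\tfrac18-\tfrac18\big)\ge p/4.$$
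Since $N\ge hL$, this is the required bound.

*Case 2: $\beta:=\|B\|_F^2\ge2000hL$.* We use three facts about an $\ell$-Lipschitz function $\Phi$ of a standard normal vector:
$$\operatorname{Var}\Phi\le\ell^2,\qquad\Pr\{|\Phi-E\Phi|>t\}\le2e^{-t^2/(2\ell^2)},\qquad Ee^{\Phi-E\Phi}\le Ee^{\pi^2\|\nabla\Phi\|^2/8}.\tag{5.1}$$
The first two are in Boucheron, Lugosi and Massart (2013). The third, for smooth $\Phi$, is the Maurey–Pisier inequality [Pisier (1986)].

Here $\beta\ge2000$. Put $\sigma^2=100h/\beta\le1/(20L)$. For $\xi$ standard normal in $\mathbb R^m$, define
$$s_\xi=1_G\sin(\sigma\langle\xi,\varphi\rangle),\qquad g_\xi=(s_\xi-P_0s_\xi)/2,\qquad dP_\xi=(1+g_\xi)\,dP_0.$$
The map $\xi\mapsto s_\xi$ is odd and is $\sigma$-Lipschitz into $L^2(P_0)$. In particular, $E(P_0s_\xi)^2\le\sigma^2$. For $x,y\in G$,
$$Es_\xi(x)s_\xi(y)=e^{-\sigma^2\{K(x)+K(y)\}/2}\sinh\{\sigma^2K(x,y)\}.$$
This equals $\sigma^2K(x,y)$ times a factor in $[e^{-1},1]$. It follows that, for every fixed function $q$ with $|q|\le1$,
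$$E\|P_0(s_\xi\varphi)\|^2\ge\sigma^2\beta/e,\qquad E\|P_0(s_\xi q\varphi)\|^2\le\sigma^2\beta.\tag{5.2}$$

Let $b_\xi=P_0(g_\xi\varphi)$. Since $\|P_0\varphi\|\le1$, (5.2) gives $(E\|b_\xi\|^2)^{1/2}\ge\sigma(\sqrt{\beta/e}-1)/2$. By (5.1), $\operatorname{Var}\|b_\xi\|\le\sigma^2/4$. Hence, with probability at least $3/4$,
$$\|b_\xi\|\ge\sigma\big(\tfrac12\sqrt{\beta/e}-2\big)\ge\sigma\sqrt\beta/4.$$
Take $f=\langle b_\xi,\varphi\rangle/3$. Since $P_\xi\le2P_0$, we have $P_\xi(f\wedge1)\ge P_\xi f-P_0f^2/2$. On the event above, therefore, $\Delta_V(P_\xi)\ge\|b_\xi\|^2/6\ge h$. So the test rejects with probability at least $3/8$ under the mixture $EP_\xi^n$.

Let $\xi'$ be an independent copy of $\xi$, and put
$$H=P_0(g_\xi g_{\xi'})=\tfrac12P_0(g_\xi s_{\xi'}).$$
The density of the mixture has second moment $E(1+H)^n\le Ee^{nH}$ under $P_0^n$. The function $H$ is odd in $\xi'$. Its gradient in $\xi'$ has norm $\sigma S/2$, where
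$$S=\big\|P_0\{g_\xi1_G\cos(\sigma\langle\xi',\varphi\rangle)\varphi\}\big\|.$$
By Bessel's inequality, $S$ is $2\sigma$-Lipschitz in $(\xi,\xi')$. By (5.2), $ES^2\le(\sigma^2\beta+\sigma^2)/2\le\sigma^2\beta$. The third inequality in (5.1), applied conditionally on $\xi$, now gives
$$Ee^{nH}\le Ee^{n^2\sigma^2S^2/2}\le e^{n^2\sigma^4\beta}\,Ee^{n^2\sigma^2(S-ES)^2}\le3e^{5n^2h/L}.$$
In the last step we integrated the tail bound in (5.1), using $n^2\sigma^2\le1/(16\sigma^2)$. The Cauchy–Schwarz inequality yields $(3/8)^2\le3\alpha e^{5n^2h/L}$. □

The criterion announced in the introduction follows.

**THEOREM 3.** *Let $V_n$ be finite-dimensional spaces of $P_0$-square-integrable functions and put $K_n=K_{V_n}$. UEC tests of $P_0$ against $\{P:\Delta_{V_n}(P)\ge h\}$ exist for every $h>0$ if and only if*
$$\lim_{a\to\infty}\limsup_{n\to\infty}P_0\{K_n>an\}=0.\tag{5.3}$$
*Tests whose errors tend uniformly to zero exist for every $h>0$ if and only if $K_n/n^2\to0$ in $P_0$-probability.*

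**PROOF.** Assume (5.3). Given $h$, choose $a$ such that $P_0\{K_n>an\}\le h/16$ for large $n$, and put $L=n\max(1,16a/h)$. By (2.1),
$$\Gamma(L)\le P_0\{K_n>an\}+an/L\le h/8.$$
Theorem 1 gives a UEC test.

If (5.3) fails, there is an $h>0$ such that, for every $a\ge1$, $P_0\{K_n>an\}\ge3000h$ for infinitely many $n$. Theorem 2 with $L=an$ gives $R_n(h)\ge ce^{-Cnh/a}$ infinitely often. As $a$ is arbitrary, there is no UEC test.

If $K_n/n^2\to0$ in probability, choose $L_n\ge n$ with $L_n=o(n^2)$ and $K_n/L_n\to0$ in probability. Then $\Gamma(L_n)\to0$ by (2.1), and Theorem 1 gives $R_n(h)\to0$. Otherwise $P_0\{K_n>\eta n^2\}\ge\eta$ infinitely often for some $\eta>0$. Theorem 2 with $L=\eta n^2$ keeps $R_n(\eta/3000)$ away from zero along that subsequence. □

**REMARK 2.** The constants in Theorems 1 and 2 are absolute. So Theorem 3 also holds when $P_0$ and the sample space depend on $n$.

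## 6. Smooth tests and bounded vectors

Taking $L=\max(n,8m/h)$ in Theorem 1 and using (2.1) proves (1.3). If $f\in V$, $|f|\le1$ and $Pf-P_0f\ge\delta>0$, then inserting $\delta f/2$ in (1.1) shows that $\Delta_V(P)\ge\delta^2/4$. We obtain the following consequence.

**COROLLARY.** *For every $P_0$ and every $m$-dimensional space $V$ of square-integrable functions, $R_n(h)$ is bounded by (1.3). In particular, there is a test with errors at most*
$$C\exp\{-c\min(n\delta^2,\ n^2\delta^4/m)\}$$
*against all $P$ such that $|Pf-P_0f|\ge\delta$ for some $f\in V$ with $|f|\le1$.*

Thus the rate of Diakonikolas et al. (2018) for $m$ cells holds for every $m$-dimensional space. For instance, let the observations lie in the unit ball of any $m$-dimensional normed space, and let $V$ consist of the linear functionals. The bound then holds against every distribution on the ball whose mean is at distance at least $\delta$ from the null mean.

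**EXAMPLE 1.** Let $V$ consist of the step functions on a finite partition $\pi$. A cell with probabilities $p$ and $q$ under $P$ and $P_0$ contributes $(p-q)^2/(4q)$ to $\Delta_V$ if $p<3q$, and $p-2q$ otherwise. This is between $1/4$ and $2$ times $(\sqrt p-\sqrt q)^2$. With $d_\pi=\sum|p-q|$, it follows that
$$d_\pi^2/16\le\Delta_V\le2d_\pi.$$
Also $K=1/q$ on the cell, and $\Gamma(L)=\sum\min(q,1/L)$.

At most $an$ cells have $q\ge1/(an)$. Among any $bn$ cells, those with $q<1/(an)$ have total probability at most $b/a$. So (5.3) is equivalent to effective cardinality $O(n)$, and Theorem 3 contains Theorems 1 and 2 of Barron (1989). Countable partitions are covered by merging a tail of null probability at most $1/n$ into one cell, which changes $d_\pi$ by at most $2/n$.

**EXAMPLE 2.** Suppose that $K$ is identically $m$. This holds for the uniform distribution on a torus and the real trigonometric polynomials with any prescribed finite symmetric set of frequencies. Then $\Gamma(L)=m/L$ for $L\ge m$. If $h\le1/3000$ and $m\ge3000\max(1,nh)$, Theorem 2 applies with $L=m/(3000h)$. Together with (1.3), it gives
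$$c\,e^{-Cn^2h^2/m}\le R_n(h)\le C\,e^{-cn^2h^2/m}.$$
In this range the order of the minimax exponent does not depend on which frequencies are chosen.

**EXAMPLE 3.** Let $V_n$ consist of the polynomials of degree less than $m_n$. For the uniform distribution on $[0,1]$, which is Neyman's case, $K(x)/m\to1/\{\pi\sqrt{x(1-x)}\}$ almost everywhere as $m\to\infty$ [Máté, Nevai and Totik (1991)]. Hence UEC tests exist for every $h$ if and only if $m_n=O(n)$.

For the standard normal distribution, Mehler's formula for the orthonormal Hermite polynomials $p_j$ gives
$$\sum_{j\ge0}r^jp_j(x)^2=(1-r^2)^{-1/2}\exp\{rx^2/(1+r)\},\qquad0<r<1.$$
Karamata's Tauberian theorem [Feller (1971), Section XIII.5] yields $K(x)\sim(2m/\pi)^{1/2}e^{x^2/2}$ for each $x$. In this case UEC tests exist for every $h$ if and only if $m_n=O(n^2)$.

## 7. A limitation

The number of cells in a partition is both a linear dimension and the Vapnik–Chervonenkis dimension of the unions of cells. A standard second moment calculation shows that only the first interpretation extends.

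Let $P_0$ be standard normal on $\mathbb R^n$, where the half-spaces have Vapnik–Chervonenkis dimension $n+1$. Let $\tau$ be the median of $|Z|$ for a standard normal variable $Z$, and put $g(z)=\operatorname{sign}(|z|-\tau)$. For a unit vector $u$, the density $1+g(\langle u,x\rangle)/2$ with respect to $P_0$ raises the probability of the half-space $\{\langle u,x\rangle>\tau\}$ from $1/4$ to $3/8$.

The function $g$ is even, with mean zero and variance one. Its Hermite expansion therefore gives
$$P_0\{g(\langle u,\cdot\rangle)g(\langle u',\cdot\rangle)\}\le\langle u,u'\rangle^2.$$
For independent uniform unit vectors, the even moments of $\sqrt n\langle u,u'\rangle$ are at most those of $Z$. The mixture likelihood ratio for $n$ observations thus has second moment at most $Ee^{Z^2/4}=\sqrt2$. By the Cauchy–Schwarz inequality, no test against half-space distance $1/8$ has errors tending uniformly to zero. In the same sample space, the linear functions themselves admit UEC tests by (1.3).

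## REFERENCES

BARRON, A. R. (1989). Uniformly powerful goodness of fit tests. *Ann. Statist.* **17** 107–124.

BLANCHARD, G. and FERMANIAN, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

BUN, M., DESAI, R. and FERREIRA PINTO, R., JR. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.

CANONNE, C. L., HOPKINS, S. B., LI, J., LIU, A. and NARAYANAN, S. (2023). The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

CHEN, S. X. and QIN, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38** 808–835.

COHEN, A., DAVENPORT, M. A. and LEVIATAN, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13** 819–834.

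DASKALAKIS, C., KAMATH, G. and WRIGHT, J. (2018). Which distribution distances are sublinearly testable? In *Proc. 29th ACM–SIAM Symp. Discrete Algorithms.*

DIAKONIKOLAS, I., GOULEAKIS, T., PEEBLES, J. and PRICE, E. (2018). Sample-optimal identity testing with high probability. In *Proc. 45th ICALP.* arXiv:1708.02728.

DIAKONIKOLAS, I. and KANE, D. M. (2023). *Algorithmic High-Dimensional Robust Statistics.* Cambridge Univ. Press.

ERMAKOV, M. (2020). On uniform consistency of nonparametric tests I. arXiv:2003.05619.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

GOLLAKOTA, A., KLIVANS, A. R. and KOTHARI, P. K. (2023). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In *Proc. 55th ACM Symp. Theory of Computing.*

HUANG, D. and MEYN, S. (2013). Generalized error exponents for small sample universal hypothesis testing. *IEEE Trans. Inform. Theory* **59** 8157–8181.

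INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

JANSON, S. and RUCIŃSKI, A. (2004). The deletion method for upper tail estimates. *Combinatorica* **24** 615–640.

LIU, J., VAN HANDEL, R. and VERDÚ, S. (2019). Second-order converses via reverse hypercontractivity. *Math. Statist. Learn.* **2** 103–163.

MÁTÉ, A., NEVAI, P. and TOTIK, V. (1991). Szegő's extremum problem on the unit circle. *Ann. of Math.* **134** 433–453.

MOSSEL, E., OLESZKIEWICZ, K. and SEN, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* **23** 1062–1097.

NEYMAN, J. (1937). "Smooth test" for goodness of fit. *Skand. Aktuarietidskr.* **20** 149–199.

O'DONNELL, R. and ZHAO, Y. (2018). On closeness to $k$-wise uniformity. In *Proc. APPROX/RANDOM.*

PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis. Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.

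ZHANG, X. (2026). Tilt and hide: Instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951.
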